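# Unbiased and positive definite inverse Hessian estimates for influence functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence functions compare two examples through the inner product defined by a damped inverse Hessian. The stochastic solver LiSSA recovers this inner product on average, but a single run need not produce an inner product, and self-influence can come out negative. Inverting a sampled Hessian keeps positivity but introduces bias. We show that the two properties are compatible. Summing the LiSSA iterates up to a suitable random time gives an estimate that is exactly unbiased and is, on every run, a damped inverse of a positive semidefinite matrix. Its cost does not depend on the dimension and is optimal within a factor of three. We then ask which other functions of the Hessian can be estimated in this way. The damped inverse turns out to be extremal: up to the same factor in the sample budget, no filter suppresses the top eigendirections more. We determine the cost of every filter produced by randomly stopped gradient descent, up to a universal constant, and characterize the continuous filters that can be estimated at all.

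## 1 Introduction

Influence functions trace a prediction of a trained model back to its training examples (Koh & Liang, 2017). In the formulation of Bae et al. (2022), the score of two examples with gradients $\mathbf g,\mathbf g'$ is, up to sign, $\mathbf g'^\top(H+\lambda)^{-1}\mathbf g$. Here $H$ is the Gauss-Newton Hessian and $\lambda>0$ is a damping parameter. Since $H\succeq0$, the score is an inner product.

In practice, $H$ is available only through mini-batches. LiSSA (Agarwal et al., 2017) approximates the inverse by a power series with a fresh batch in each factor, so that every term is unbiased. Klochkov & Liu (2024) derive its hyperparameters from the trace and the largest eigenvalue of $H$. They also use it to compute an *influence similarity*, which divides a score by the square roots of two self-influences.

This normalization presumes that the computed scores still form an inner product. That can fail with probability close to one, even when their convergence conditions hold (Appendix A.3). Inverting a sampled Hessian avoids the failure, but it has a bias that averaging does not remove. In this paper, we ask whether an estimate can be unbiased and positive at once, and how much data this takes.

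For the damped inverse, it takes about as much data as LiSSA already uses. If the batch Hessians are bounded by $L$ and $\kappa=1+L/\lambda$, a small change to LiSSA gives both properties with $3\kappa-2$ batches on average. No method can manage with fewer than $\kappa$.

For other functions of $H$, positivity can be expensive. Klochkov & Liu interpret the inverse Hessian as a filter that removes the top eigendirections. We prove that it is the steepest such filter for a given budget. For example, the squared inverse costs order $\kappa^2$ batches, and $e^{-tH/L}$ costs order $e^t/t$. For commuting batch Hessians, $2\kappa$ and $t$ batches are enough.

The scalar version of the question is well studied. Keane & O'Brien (1994) characterize the functions of a coin's bias that can be simulated from its flips, a construction known as a Bernoulli factory. Jacob & Thiery (2015) characterize nonnegative unbiased estimation of functions of a bounded mean. Mendo (2019) gives efficient scalar factories for the power series we consider in Section 4, and Niazadeh et al. (2020) treat outputs in polytopes. Such constructions rest on the fact that a product of nonnegative numbers is nonnegative, which fails for matrices.

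For matrices, randomized truncation is a standard way to control the bias of a series (Rhee & Glynn, 2015; Ghadimi & Wang, 2018), but it gives no positivity. Godichon-Baggioni et al. (2026) maintain a positive definite matrix that approaches the inverse Hessian in the limit. The closest work is determinantal averaging (Dereziński & Mahoney, 2019). It represents the inverse as a ratio of two expectations, and its finite-sample guarantee requires batches quadratic in the dimension. Dereziński et al. (2020) remove inversion bias exactly by sampling from a data-dependent determinantal process. Our estimator uses independent batches and only Hessian-vector products. We are not aware of an earlier estimator of this kind, or of earlier bounds on the cost of positivity for matrix filters.

## 2 Background and notation

Let $N$ be the number of parameters. The in-batch Gauss-Newton Hessians $\tilde H_1,\tilde H_2,\dots$ are i.i.d. positive semidefinite $N\times N$ matrices with mean $H$. We treat Hessian-vector products (HVPs) as exact and write $\mathbf u^\star=(H+\lambda)^{-1}\mathbf g$.

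**Iterative inversion.** Starting from $\mathbf u^0=\mathbf g$, LiSSA computes

$$\mathbf u^t=\mathbf g+\big(I-\eta(\tilde H_t+\lambda)\big)\mathbf u^{t-1},\qquad t=1,\dots,T,\tag{1}$$

and returns $\eta\mathbf u^T$. Klochkov & Liu (2024) work under the condition

$$\mathbf E\tilde H_t^2-H^2\preceq \frac{C}{|B|}\mathrm{Tr}(H)H,\tag{2}$$

where $|B|$ is the batch size. They recommend $|B|\ge C\,\mathrm{Tr}(H)/\lambda_{\max}(H)$ and about $2\lambda_{\max}(H)/\lambda$ steps. This amounts to about $2C\,\mathrm{Tr}(H)/\lambda$ examples.

**Bounded batches.** Our main assumption is that, for a known $L$,

$$\boxed{\,0\preceq\tilde H_t\preceq L\,I\quad\text{almost surely.}\,}\tag{B}$$

The upper bound cannot simply be dropped. For arbitrary nonnegative scalar samples, no nonnegative unbiased estimator of $1/(H+\lambda)$ exists (Jacob & Thiery, 2015, Lemma 3.1).

**Proper estimators.** When discussing general functions of $H$, we rescale so that $L=1$. A *filter* is a continuous function $f:[0,1]\to[0,1]$. An estimator reads $\tilde H_1,\tilde H_2,\dots$, stops at an almost surely finite stopping time $T\ge1$, and returns a symmetric matrix $Y$. It may use extra randomness, inspect the matrices in full, and perform any computation.

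We call an estimator *proper* for $f$ if, for every law satisfying (B),

$$\mathbf EY=f(H)\qquad\text{and}\qquad 0\preceq Y\preceq I\ \text{ almost surely.}$$

We define $\mathrm{cost}(f)$ as the infimum of all $n$ such that, in every dimension, some proper estimator has $\mathbf ET\le n$ for every law.

**The damped inverse as a filter.** For $n\ge1$, let

$$f_n(x)=\frac{1-x}{1-x+nx}.$$

With $\kappa=1+L/\lambda$ and $q=L/(L+\lambda)$, we have

$$\lambda(H+\lambda)^{-1}=(1-q)I+q\,f_\kappa(H/L),\qquad f_\kappa(x)=(1-q)\sum_{k\ge1}q^{k-1}(1-x)^k.\tag{3}$$

Thus $f_\kappa$ is the damped inverse, rescaled to have range $[0,1]$. A proper estimator of $f_\kappa$ is equivalent to an unbiased estimator of $(H+\lambda)^{-1}$ whose value is always $(\hat H+\lambda)^{-1}$ for some $0\preceq\hat H\preceq LI$.

## 3 Positivity of LiSSA and choice of the number of steps

We make three changes to (1): we remove the damping, we draw the number of steps at random, and we sum the iterates. Draw $T$ independently of the batches, with

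$$\Pr(T=t)=\binom{t+1}{2}(1-q)^3q^{t-1},\qquad t\ge1.$$

Equivalently, $T-1$ is a sum of three independent geometric variables, each with mean $L/\lambda$. Starting from $\mathbf u^0=\mathbf g$, compute

$$\mathbf u^t=\mathbf g+(I-\tilde H_t/L)\mathbf u^{t-1},\qquad M_0\mathbf g=\frac1{L+\lambda}\Big[\mathbf g+\frac L\lambda\cdot\frac{2}{T(T+1)}\sum_{t=1}^T(\mathbf u^t-\mathbf g)\Big].\tag{4}$$

Our estimate is $M=(M_0+M_0^\top)/2$. Running (4) on the same batches in reverse order gives $M_0^\top\mathbf g$. Hence $M\mathbf g$ takes $2T$ HVPs and a constant number of vectors in memory.

**Theorem 1.** *Under (B), we have $\mathbf ET=3\kappa-2$, and*

$$\mathbf EM=(H+\lambda)^{-1},\qquad \frac1{L+\lambda}I\preceq M\preceq\frac1\lambda I\quad\text{on every run.}\tag{5}$$

*Moreover, $\mathbf E\|M\mathbf g-\mathbf u^\star\|^2\le\lambda^{-1}\,\mathbf u^{\star\top}H\mathbf u^\star$.*

When the same batches are used for all gradients, every nonzero gradient has positive self-influence and every influence similarity lies in $[-1,1]$. An average of $R$ independent runs still satisfies (5), and its mean squared error is $R$ times smaller.

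For comparison, the sampling term in Theorem 1 of Klochkov & Liu (2024), bounded through (2) at their recommended hyperparameters, is about $\frac12\lambda^{-1}\mathbf u^{\star\top}H\mathbf u^\star$. Our bound has the same order and no truncation term.

Summing the iterates, as in Polyak & Juditsky (1992), is what gives positivity. It assigns triangular weights to the powers of $I-H/L$. The random horizon mixes these triangles into the geometric weights in (3), as in Pólya's (1949) criterion for characteristic functions. The proof is in Appendix A.1.

We can express the result through the two statistics used by Klochkov & Liu. Suppose that the examples in a batch are drawn independently, and that each has a Gauss-Newton Hessian of norm at most $C\,\mathrm{Tr}(H)$. This assumption is stronger than (2). It holds with $C=1$ if examples are sampled in proportion to their traces and reweighted.

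**Corollary 1.** *Under this assumption, let $r=\mathrm{Tr}(H)/\lambda_{\max}(H)$.*

*(a) With $|B|=1$ and $L=C\,\mathrm{Tr}(H)$, Theorem 1 applies, and a run uses $1+3C\,\mathrm{Tr}(H)/\lambda$ examples on average.*

*(b) With $|B|\ge Cr$ and $L=2\lambda_{\max}(H)$, the estimate is exactly unbiased and $\mathbf ET=1+6\lambda_{\max}(H)/\lambda$. The inequalities in (5) fail with probability at most $2r\,(e/4)^{|B|/(Cr)}\,\mathbf ET$.*

## 4 What is special about the inverted Hessian?

A filter with $f(0)=1$ keeps the flat directions of $H$. The faster it decays, the more it suppresses the directions shared by many examples. One might try to sharpen the effect by applying the inverse twice, or by using an exponential filter. The next result limits all such attempts.

**Theorem 2.** *Let $f$ be a filter with $f(0)=1$. If $\mathrm{cost}(f)\le n$, then*

$$f(x)\ge f_n(x)\qquad\text{for all }x\in[0,1].$$

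*More generally, let $c,\beta\ge1$. Suppose that in infinitely many dimensions there is an estimator such that, for every law,*

$$\mathbf ET\le n,\qquad 0\preceq Y\preceq\beta I,\qquad c^{-1}f(H)\preceq\mathbf EY\preceq c\,f(H).$$

*Then $f\ge c^{-3}f_{\beta n}$. If $T\le n$ almost surely, the upper bound on $Y$ can be dropped and $f\ge c^{-3}f_n$.*

The limiting curve is itself a damped inverse. Together with Theorem 1, this gives

$$\kappa\le\mathrm{cost}(f_\kappa)\le3\kappa-2.$$

The second part of Theorem 2 shows that the obstruction survives a constant multiplicative bias.

The reason is statistical. After $t$ examples, the top eigenvector is known only up to a squared angle of order $1/t$. An estimate that keeps the flat directions also keeps this unknown part of the eigenvector. An indefinite estimate can cancel the leak on average, while a positive one cannot.

For a large class of filters, this is the only obstruction. Consider

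$$f(x)=\mathbf E(1-x)^K=\sum_{k\ge0}\pi_k(1-x)^k,\tag{6}$$

where $K$ is a random nonnegative integer. This is the filter that gradient descent on a quadratic applies to its initial error when stopped at time $K$. The product of $K$ fresh factors $I-\tilde H_t$ is unbiased for $f(H)$ and uses $\mathbf EK$ batches on average. It lies between $0$ and $I$ when the batches commute. In general, the cost is governed by

$$n^*(f)=\inf\{n\ge1:f\ge f_n\}=\max\Big\{1,\ \sup_{0<x<1}\frac{(1-x)(1-f(x))}{x\,f(x)}\Big\}.$$

**Theorem 3.** *Every filter of the form (6) satisfies*

$$n^*(f)\le\mathrm{cost}(f)\le244\,n^*(f).$$

Table 1 gives examples. The inverse square root, which whitens gradients, has the same order of cost as the inverse. The squared inverse, which measures the size $\|\mathbf u^\star\|^2$ of the parameter change, is quadratically more expensive.

**Table 1.** Average number of batches, for $L=1$, $\lambda\le1$ and $t\ge2$. Constants in $\asymp$ depend only on $p$.

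| Filter $f(x)$ | Sufficient without positivity, or for commuting batches | $\mathrm{cost}(f)$ |
|---|---|---|
| $(\lambda/(x+\lambda))^p$, $0<p\le1$ | $p/\lambda$ | $\asymp1/\lambda$ |
| $(\lambda/(x+\lambda))^p$, $p>1$ | $p/\lambda$ | $\asymp1/\lambda^p$ |
| $t^{-1}\sum_{k<t}(1-x)^k$, integer $t$ | $(t-1)/2$ | $\asymp t$ |
| $e^{-tx}$ | $t$ | $\asymp e^t/t$ |
| $(1-x)^2$ | $2$ | $\infty$ |

The upper bound in Theorem 3 comes from an inequality for products of matrices sampled without replacement.

**Lemma 1.** *Let $0\preceq A_1,\dots,A_m\preceq I$ have average $\bar A$. For $0\le k\le m$, let $U_k$ be the average of $A_{i_1}\cdots A_{i_k}$ over all ordered tuples of distinct indices, with $U_0=I$. Let $S_k=\sum_{j=0}^{k-1}\bar A^j$. Then*

$$\pm(U_k-\bar A^k)\preceq\frac{24}{m-k+1}\,\bar A(I-\bar A)S_k^2.$$

Recht & Ré (2012) conjectured that $\|U_k\|\le\|\bar A^k\|$, and Lai & Lim (2020) disproved it. Lemma 1 is an additive comparison in the semidefinite order. For $k\le m/2$, it gives $\|U_k-\bar A^k\|\le48k/m$, whereas counting repeated indices gives order $k^2/m$. We use its finer dependence on the spectrum of $\bar A$, which matches the shape of $f_n$.

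Finally, the last row of Table 1 is not an effect of high dimension.

**Theorem 4.** *Let $N\ge2$, and let $f$ be a filter that is not identically $0$ or $1$. A proper estimator of $f$ exists in dimension $N$ if and only if, for some $c>0$,*

$$\min\{f(x),1-f(x)\}\ge c\,x(1-x)\qquad\text{for all }x\in[0,1].\tag{7}$$

*In that case, one estimator works in all dimensions.*

For $N=1$, the theorem of Keane & O'Brien (1994) allows any power of $x(1-x)$ on the right side. From dimension two onward, the power must be one. In particular, even $H^2$ has no proper estimator.

## 5 Conclusion

Influence scores can be estimated without bias while remaining an inner product on every run. It is enough to move the damping of LiSSA into the distribution of its number of steps, sum the iterates, and symmetrize. The damped inverse is also the boundary case for this kind of estimation: the cost of a filter of the form (6) is set by the largest rescaled damped inverse that lies below it.

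Our results assume exact HVPs, and we have not tested (4) on neural networks. The estimators in Theorems 3 and 4 average over orderings of the batches, and we make no claim about their running time. The exact value of $\mathrm{cost}(f_\kappa)$ within $[\kappa,3\kappa-2]$ remains open.

## References

- N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
- J. Bae, N. Ng, A. Lo, M. Ghassemi, R. Grosse. If influence functions are the answer, then what is the question? *NeurIPS*, 2022.
- M. Dereziński, B. Bartan, M. Pilanci, M. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.
- M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546, 2019.
- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
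- A. Godichon-Baggioni, B. Portier, G. Sallé. Complexity reduction in online stochastic Newton methods with potential $O(Nd)$ total cost. arXiv:2602.05460, 2026.
- P. Jacob, A. Thiery. On nonnegative unbiased estimators. *Annals of Statistics*, 43(2), 2015.
- M. Keane, G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.
- Y. Klochkov, Y. Liu. Revisiting inverse Hessian vector products for calculating influence functions. arXiv:2409.17357, 2024.
- P. W. Koh, P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.
- Z. Lai, L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *ICML*, 2020.
- L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, 2019.
- R. Niazadeh, R. Paes Leme, J. Schneider. Combinatorial Bernoulli factories. arXiv:2011.03865, 2020.
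- G. Pólya. Remarks on characteristic functions. *Berkeley Symposium on Mathematical Statistics and Probability*, 1949.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.
- B. Recht, C. Ré. Toward a noncommutative arithmetic-geometric mean inequality. *COLT*, 2012.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

## A Postponed proofs from Section 3

### A.1 Proof of Theorem 1

The law of $T$ gives $\mathbf ET=1+3L/\lambda=3\kappa-2$. Set $A_t=I-\tilde H_t/L$ and $A=I-H/L$. Unrolling (4), we get $\mathbf w^t:=\mathbf u^t-\mathbf g=\sum_{s=1}^tA_t\cdots A_s\mathbf g$. Therefore

$$\lambda M=(1-q)I+qY,\qquad Y=\frac{W+W^\top}{T(T+1)},\qquad W=\sum_{1\le s\le t\le T}A_t\cdots A_s.$$

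The matrix $Y$ is an average of $T(T+1)$ contractions, so $Y\preceq I$.

For the lower bound, note that $\mathbf w^t=A_t(\mathbf g+\mathbf w^{t-1})$ and $A_t^2\preceq A_t$. Hence $\|\mathbf w^t\|^2\le\langle\mathbf w^t,\mathbf g+\mathbf w^{t-1}\rangle$, and

$$\langle\mathbf g,\mathbf w^t\rangle\ge\|\mathbf w^t\|^2-\langle\mathbf w^t,\mathbf w^{t-1}\rangle\ge\tfrac12\big(\|\mathbf w^t\|^2-\|\mathbf w^{t-1}\|^2\big).$$

Since $\mathbf w^0=0$, summing gives $\mathbf g^\top W\mathbf g\ge\frac12\|\mathbf w^T\|^2\ge0$ for every $\mathbf g$. Thus $Y\succeq0$, and the inequalities in (5) follow.

The sum $W$ contains $T-k+1$ products of length $k$, each with mean $A^k$. So

$$\mathbf EY=(1-q)^3\sum_{k\ge1}A^k\sum_{t\ge k}(t-k+1)q^{t-1}=(1-q)\sum_{k\ge1}q^{k-1}A^k.$$

By (3), $\mathbf EM=(H+\lambda)^{-1}$. Finally, $M^2\preceq M/\lambda$ gives

$$\mathbf E\|M\mathbf g-\mathbf u^\star\|^2\le\lambda^{-1}\mathbf g^\top\mathbf u^\star-\|\mathbf u^\star\|^2=\lambda^{-1}\mathbf u^{\star\top}H\mathbf u^\star.\qquad\square$$

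### A.2 Proof of Corollary 1

In part (a), condition (B) holds by assumption.

In part (b), the bound on single examples gives (2), and so $\mathbf E\tilde H_t^2\preceq2\lambda_{\max}(H)H=LH$. It follows that $\mathbf EA_t^2\preceq I$. By independence, each product in $W$ or $W^\top$ maps $\mathbf g$ to a vector of mean squared norm at most $\|\mathbf g\|^2$. Hence $Y$ is integrable, and the calculation of $\mathbf EY$ is unchanged.

We next use the following case of Tropp (2015, Theorem 7.2.1). If $Z$ is a sum of independent positive semidefinite matrices of norm at most $\rho$, and $\mu=\lambda_{\max}(\mathbf EZ)\ge\rho$, then

$$\Pr\big(\lambda_{\max}(Z)\ge2\mu\big)\le2\,\frac{\mathrm{Tr}(\mathbf EZ)}{\mu}\,(e/4)^{\mu/\rho}.$$

Apply it to $Z=\tilde H_t$ with $\rho=C\,\mathrm{Tr}(H)/|B|$, and take a union bound over $t\le T$. When all $T$ batches satisfy $\tilde H_t\preceq LI$, the pathwise argument of Section A.1 applies. $\square$

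### A.3 Counter-example with negative self-influence

Let $\mathbf e_0,\dots,\mathbf e_d$ be orthonormal, and let $\tilde H_t=\frac12(\mathbf e_0+\mathbf e_j)(\mathbf e_0+\mathbf e_j)^\top$ with $j$ uniform on $\{1,\dots,d\}$. Then (B) holds with $L=1$, and (2) holds with $C=|B|=1$. Take $\eta=1/(1+\lambda)$. The update matrix in (1) is $qA_t$, so every step is a strict contraction.

**Lemma 2.** *Let $\lambda\le1/20$ and $T\ge2/(\eta\lambda)$. Run (1) with the same batches on the $d$ gradients $\mathbf e_j+3\mathbf e_0$. With probability at least $1-T^2/(2d)$, one of them has negative self-influence.*

*Proof.* With the stated probability, the $T$ sampled indices are distinct. Let $j$ be the last one and $\mathbf g=\mathbf e_j+3\mathbf e_0$. Write $\mathbf u^t=R_t\mathbf g$, where $R_0=I$ and $R_t=I+qA_tR_{t-1}$. Since $A_T\mathbf g=\mathbf e_0-\mathbf e_j$,

$$\mathbf g^\top\mathbf u^T=10+q(\mathbf e_0-\mathbf e_j)^\top R_{T-1}(\mathbf e_j+3\mathbf e_0).$$

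The earlier factors $A_t$ fix $\mathbf e_j$. Hence both $R_{T-1}$ and its transpose multiply $\mathbf e_j$ by $\sum_{k<T}q^k$. When a product of these factors is applied to $\mathbf e_0$, each factor halves the $\mathbf e_0$ coordinate, so $\mathbf e_0^\top R_{T-1}\mathbf e_0\le2$. Using $q^T=(1-\eta\lambda)^T\le e^{-2}$, we obtain

$$\mathbf g^\top\mathbf u^T\le16-\frac{1-q^T}{\lambda}\le16-20(1-e^{-2})<0.\qquad\square$$

## B Postponed proofs from Section 4

### B.1 Proof of Theorem 2

It suffices to prove the general statement. The first claim follows by taking $c=\beta=1$, replacing $n$ with $n+\varepsilon$, and letting $\varepsilon\to0$.

Fix $b\in(0,1)$. Draw $\mathbf z\sim\mathcal N(0,bI_N)$. Given $\mathbf z$, draw independently

$$\mathbf x_t\sim\mathcal N(\mathbf z,(1-b)I_N),\qquad\tilde H_t=\mathbf x_t\mathbf x_t^\top/\|\mathbf x_t\|^2.$$

For every $\mathbf z$, this law satisfies (B). It also satisfies (2) with $C=|B|=1$, and it arises from the logistic model in the counter-example of Klochkov & Liu (2024), with unit inputs.

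By rotational symmetry, $H=\mathbf E[\tilde H_1\mid\mathbf z]$ has eigenvector $\mathbf z$, with eigenvalue

$$h=\mathbf E\Big[\frac{\langle\mathbf x_1,\mathbf z\rangle^2}{\|\mathbf x_1\|^2\|\mathbf z\|^2}\ \Big|\ \mathbf z\Big].$$

Its other eigenvalues equal $(1-h)/(N-1)$. As $N\to\infty$, the quantities $\|\mathbf z\|^2/N$, $\langle\mathbf x_1,\mathbf z\rangle/N$ and $\|\mathbf x_1\|^2/N$ converge in mean to $b$, $b$ and $1$. The ratio defining $h$ is bounded, so $h\to b$ in mean.

Set $y=\mathrm{Tr}(Y)/N$. Apply the assumption on $\mathbf EY$ conditionally on $\mathbf z$, and use the continuity of $f$. This gives

$$\frac1N\mathbf E\,\mathbf z^\top Y\mathbf z\le c\,b\,f(b)+o(1),\qquad\mathbf Ey\ge c^{-1}-o(1).\tag{8}$$

Now condition on $\mathbf x_1,\dots,\mathbf x_t$ and on the randomness of the estimator. These determine $Y\mathbf 1\{T=t\}$. The conditional law of $\mathbf z$ is Gaussian, with covariance $\frac{b(1-b)}{1-b+bt}I$. Since $Y\succeq0$, the conditional mean contributes a nonnegative amount to $\mathbf z^\top Y\mathbf z$. Dropping it and summing over $t$,

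$$\frac1N\mathbf E\,\mathbf z^\top Y\mathbf z\ge b(1-b)\,\mathbf E\frac{y}{1-b+bT}.\tag{9}$$

By the Cauchy-Schwarz inequality, $\mathbf E[Ty]\le\beta n$, and (8),

$$\mathbf E\frac{y}{1-b+bT}\ge\frac{(\mathbf Ey)^2}{(1-b)\mathbf Ey+b\beta n}\ge\frac{c^{-2}}{1-b+b\beta n}-o(1).$$

The last step uses that the middle expression increases with $\mathbf Ey$. Combining this with (8) and (9) and letting $N\to\infty$, we get $f(b)\ge c^{-3}f_{\beta n}(b)$.

If $T\le n$ almost surely, the expectation on the right of (9) is at least $\mathbf Ey/(1-b+bn)$, and no upper bound on $Y$ is needed. The cases $b=0$ and $b=1$ follow by continuity. $\square$

### B.2 Proof of Lemma 1

For $k\le1$, we have $U_k=\bar A^k$, so assume $k\ge2$. Let $B_1,\dots,B_m$ be the matrices $A_i$ in uniformly random order. Then $U_k=\mathbf E\,B_1\cdots B_k$, which is symmetric because reversing the order preserves the law.

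Set $\Delta_i=B_i-\bar A$. Telescoping from the left and then from the right,

$$B_1\cdots B_k=\bar A^k+\sum_{i}\bar A^{i-1}\Delta_i\bar A^{k-i}+\sum_{i<j}\bar A^{i-1}\Delta_iB_{i+1}\cdots B_{j-1}\Delta_j\bar A^{k-j}.$$

Since $\mathbf E\Delta_i=0$, exchangeability gives

$$U_k-\bar A^k=\sum_{a+l+b=k-2}\bar A^a\,\Gamma_l\,\bar A^b,\qquad\Gamma_l=\mathbf E[\Delta_{m-1}B_1\cdots B_l\Delta_m],\tag{10}$$

where $a,l,b\ge0$.

Define the seminorm $\|\mathbf v\|_*^2=\mathbf v^\top\bar A(I-\bar A)\mathbf v$. We say that a matrix $G$ has *size at most $\sigma$* if $|\mathbf v^\top G\mathbf w|\le\sigma\|\mathbf v\|_*\|\mathbf w\|_*$ for all $\mathbf v,\mathbf w$. Put $\gamma=2/(m-k+1)$.

**Size of $\Gamma_l$.** Let $l\le k-2$, and let $Q$ be a matrix determined by $B_1,\dots,B_l$ with $\|Q\|\le1$. We claim that $\mathbf E[\Delta_{m-1}Q\Delta_m]$ has size at most $\gamma$.

Write $s=m-l$ and $\Sigma=\sum_{i>l}\Delta_i$. Averaging over the order of the last $s$ matrices,

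$$\mathbf E[\Delta_{m-1}Q\Delta_m]=\frac1{s(s-1)}\,\mathbf E\Big[\Sigma Q\Sigma-\sum_{i>l}\Delta_iQ\Delta_i\Big].$$

Since $A_i^2\preceq A_i$, we have $V:=\mathbf E\Delta_1^2\preceq\bar A(I-\bar A)$. Since $\sum_i\Delta_i=0$, we have $\mathbf E\Delta_i\Delta_j=-V/(m-1)$ for $i\ne j$, and so $\mathbf E\Sigma^2\preceq sV$.

By Cauchy-Schwarz, each of the two terms in the bracket has an expectation of size at most $s$. The total size is at most $2/(s-1)\le\gamma$, as claimed. In particular, $\Gamma_l$ has size at most $\gamma$.

**Size of the increments.** Let $1\le l\le k-2$. By exchangeability, deleting any one factor $B_j$ from $\Gamma_l$ gives $\Gamma_{l-1}$. Hence

$$l\,(\Gamma_{l-1}-\Gamma_l)=\mathbf E[\Delta_{m-1}Q\Delta_m],\qquad Q=\sum_{j=1}^lB_1\cdots B_{j-1}(I-B_j)B_{j+1}\cdots B_l.$$

For unit vectors $\mathbf v,\mathbf w$, put $\mathbf v_j=B_{j-1}\cdots B_1\mathbf v$ and $\mathbf w_j=B_{j+1}\cdots B_l\mathbf w$. Then

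$$\sum_j\mathbf v_j^\top(I-B_j)\mathbf v_j\le\sum_j\big(\|\mathbf v_j\|^2-\|B_j\mathbf v_j\|^2\big)\le1,$$

because the second sum telescopes. The same bound holds for the $\mathbf w_j$. Cauchy-Schwarz now gives $|\mathbf v^\top Q\mathbf w|\le1$. By the claim above, $\Gamma_l-\Gamma_{l-1}$ has size at most $\gamma/l$.

**Sums of powers of $\bar A$.** Fix $\mathbf v$, and write $\boldsymbol\alpha_a=\bar A^a\mathbf v$ and $\nu=\|S_k\mathbf v\|_*$. For $y\in[0,1]$,

$$(a+1)y^a\le\sum_{j\le a}y^j,\qquad\binom{a+2}2(1-y)y^a\le(1-y)\sum_{j\le a}(j+1)y^j\le\sum_{j\le a}y^j.$$

The seminorm is diagonal in the eigenbasis of $\bar A$. Therefore, for $a<k$ and any $J\subseteq\{0,\dots,k-1\}$,

$$\Big\|\sum_{j\in J}\boldsymbol\alpha_j\Big\|_*\le\nu,\qquad\|\boldsymbol\alpha_a\|_*\le\frac\nu{a+1},\qquad\|\boldsymbol\alpha_a-\boldsymbol\alpha_{a+1}\|_*\le\frac{2\nu}{(a+1)(a+2)}.\tag{11}$$

For $r\le k-2$, define

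$$D_r(G)=\sum_{a+b=r}\boldsymbol\alpha_a^\top G\boldsymbol\alpha_b,\qquad F_r(G)=\sum_{a+b\le r}\boldsymbol\alpha_a^\top G\boldsymbol\alpha_b.$$

We claim that if $G$ has size at most $\sigma$, then

$$|F_r(G)|\le3\sigma\nu^2,\qquad|D_r(G)|\le\frac{6\sigma\nu^2}{r+1}.\tag{12}$$

In $F_r$, the square $a,b\le r/2$ contributes at most $\sigma\nu^2$. For the terms with $a>r/2$, sum over $b$ first. By (11), they contribute at most $\sigma\nu^2\sum_{r/2<a\le r}(a+1)^{-1}\le\sigma\nu^2$. The terms with $b>r/2$ are bounded in the same way.

In $D_r$, consider the terms with $a\ge a_0$, where $r/2\le a_0\le r$. Substitute

$$\boldsymbol\alpha_a=\boldsymbol\alpha_r+\sum_{j=a}^{r-1}(\boldsymbol\alpha_j-\boldsymbol\alpha_{j+1})$$

and sum over $a$ first. By (11), these terms contribute at most

$$\sigma\nu^2\Big(\frac1{r+1}+\frac2{a_0+1}-\frac2{r+1}\Big)\le\frac{3\sigma\nu^2}{r+1}.$$

Apply this to the terms with $a\ge r/2$, and symmetrically to those with $b>r/2$. This proves (12).

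**Collecting the terms.** Let $d=k-2$ and $h=\lfloor d/2\rfloor$. By (10),

$$\mathbf v^\top(U_k-\bar A^k)\mathbf v=\sum_{r=0}^dD_r(\Gamma_{d-r}).$$

By (12), the terms with $r>h$ contribute at most $6\gamma\nu^2(d-h)/(h+2)\le6\gamma\nu^2$ in absolute value. For the remaining terms, summation by parts gives

$$\sum_{r\le h}D_r(\Gamma_{d-r})=F_h(\Gamma_{d-h})+\sum_{j<h}F_j(\Gamma_{d-j}-\Gamma_{d-j-1}).$$

Its absolute value is at most $3\gamma\nu^2\big(1+\sum_{j<h}(d-j)^{-1}\big)\le6\gamma\nu^2$. The total is at most $12\gamma\nu^2=24\nu^2/(m-k+1)$, which is the stated bound. $\square$

### B.3 Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound, assume $n=n^*(f)<\infty$. Then $f\ge f_n$, and by monotone convergence $\mathbf EK=\lim_{x\downarrow0}(1-f(x))/x\le n$.

**Polynomials.** Let $P(x)=\sum_{k\le d}c_k(1-x)^k$, where the $c_k$ are nonnegative and sum to one. Suppose that $P\ge f_n/2$.

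Draw $m=\lfloor49d+48n\rfloor$ batches, and let $\bar H$ be their average. Form $U_k$ from $A_i=I-\tilde H_i$, and return $Y=\sum_kc_kU_k$. Each product in $U_k$ has independent factors, so $\mathbf EY=P(H)$. Also $Y\preceq I$, since $\|U_k\|\le1$.

To check positivity, let $s_k(x)=\sum_{j<k}(1-x)^j$. We have $s_k\le k$ and $xs_k\le1$, so $(1-x+nx)s_k\le k+n$. Consequently

$$x(1-x)s_k(x)^2\le(1-x)s_k(x)\le(k+n)f_n(x).$$

Since $m-d+1\ge48(d+n)$, Lemma 1 gives

$$Y\succeq P(\bar H)-\frac{24(d+n)}{m-d+1}f_n(\bar H)\succeq P(\bar H)-\tfrac12f_n(\bar H)\succeq0.$$

Thus $P$ has a proper estimator that uses at most $49d+48n$ batches.

**General filters.** Let $p_0=\Pr(K\le2n)$, which is at least $1/2$ by Markov's inequality. Let $P_0(x)=\mathbf E[(1-x)^K\mid K\le2n]$. Since $(1-x)^k$ is nonincreasing in $k$, we have $P_0\ge f\ge f_n$. Write

$$f=(2p_0-1)P_0+\sum_{k>2n}2\pi_k\,\frac{P_0+(1-x)^k}2.$$

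This is a mixture of polynomials of the kind treated above. Draw one according to its weight and run its estimator. The result is proper for $f$. The expected degree is at most $2n+2\mathbf EK\le4n$, so $\mathbf ET\le49\cdot4n+48n=244n$. $\square$

**Entries of Table 1.** The middle column is $\mathbf EK$, where $K$ is negative binomial, uniform, Poisson or constant. For the last column, we maximize $\frac{1-x}x\big(\frac1{f(x)}-1\big)$.

For the powers of the inverse, this expression is $\frac{1-x}x\big((1+x/\lambda)^p-1\big)$. If $p\le1$, concavity shows that its supremum is $p/\lambda$. If $p>1$, convexity bounds it by $(1+1/\lambda)^p$, and $x=1/2$ gives the same order.

For the uniform law, $(1-x)^t\le1/(1+tx)$ gives $f(x)\ge1/(1+tx)\ge f_t(x)$. Hence $(t-1)/2\le n^*(f)\le t$.

For the exponential, the expression is at most $2e^{t/2}$ when $x\le1/2$, and at most $2e^{t-1}/t$ when $x\ge1/2$. The point $x=1-1/t$ gives order $e^t/t$.

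For $(1-x)^2$, the expression diverges as $x\to1$.

### B.4 Proof of Theorem 4

Both directions follow the outline of the scalar theory (Keane & O'Brien, 1994; Jacob & Thiery, 2015). The new ingredients are rotations of the samples and Lemma 1.

**Necessity.** By padding the samples with zeros and keeping the leading block of $Y$, we may assume $N=2$. Conjugate all inputs by one uniformly random orthogonal matrix, and undo the conjugation on the output. The estimator remains proper and becomes equivariant under orthogonal maps.

Choose $a\in(0,1)$ with $f(a)>0$. Feed the estimator the constant input $a\mathbf v\mathbf v^\top$, where $\mathbf v$ is a unit vector. By equivariance, $\mathbf v$ is an eigenvector of $\mathbf E[Y\mathbf 1\{T\le t\}]$, and its eigenvalue $c_t$ does not depend on $\mathbf v$. As $t\to\infty$, we have $c_t\to f(a)$. Fix $t$ with $c_t>0$. By positivity,

$$\mathbf E[Y\mathbf 1\{T\le t\}]\succeq c_t\mathbf v\mathbf v^\top.$$

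Now let $s\in[0,1]$ and $\mathbf v_\pm=(\sqrt{1-s},\pm\sqrt s)^\top$. Feed the estimator $a\mathbf v_\pm\mathbf v_\pm^\top$ with independent uniform signs, so that $H=\mathrm{diag}(a(1-s),as)$. With probability $2^{-t}$, the first $t$ signs are all positive. Since $Y\succeq0$ on all other runs,

$$f(H)\succeq2^{-t}c_t\,\mathbf v_+\mathbf v_+^\top.$$

The second diagonal entry gives $f(as)\ge2^{-t}c_ts$. Thus $f(x)\ge cx$ on $[0,a]$ for some $c>0$.

Replacing each input $\tilde H_t$ with $I-\tilde H_t$ gives $f(x)\ge c'(1-x)$ on $[a,1]$. Replacing $Y$ with $I-Y$ gives the corresponding bounds for $1-f$. Together, these imply (7).

**Sufficiency.** Call a filter *admissible* if it satisfies (7) for some $c>0$.

Let $P=\sum_{k\le d}c_k(1-x)^k$ be an admissible polynomial, now with coefficients of either sign. By Lemma 1, the unbiased estimate $Y=\sum_kc_kU_k$ from $m$ batches satisfies

$$\pm\big(Y-P(\bar H)\big)\preceq\frac{24d^2\sum_k|c_k|}{m-d+1}\,\bar H(I-\bar H).$$

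So it is proper for a sufficiently large $m$ that does not depend on $N$. It remains to write any admissible $f$ as a mixture of admissible polynomials.

Put $\mu=\min\{f,1-f\}$ and $\omega(x)=c\,x(1-x)$, so that $\mu\ge\omega$. We first find a smooth function $\phi$ with

$$|\phi-f|\le\mu-\omega/2.$$

Near a point $x_0$ with $\mu(x_0)>0$, the constant $f(x_0)$ satisfies this inequality. If $\mu(x_0)=0$, then near $x_0$ it is satisfied by $\omega$ when $f(x_0)=0$, and by $1-\omega$ when $f(x_0)=1$. The constraint is convex at each $x$, so a smooth partition of unity gives a global $\phi$.

The Bernstein polynomial of $\phi$ of degree $d$ differs from $\phi$ by at most $\|\phi''\|_\infty\,x(1-x)/(2d)$. For large $d$, we therefore obtain a polynomial $P_1$ with $|P_1-f|\le\mu-\omega/4$. Both $P_1$ and $2f-P_1$ are then admissible.

Repeat the construction for $2f-P_1$, and continue in the same way. Each remainder takes values in $[0,1]$, so $f=\sum_{j\ge1}2^{-j}P_j$ with every $P_j$ an admissible polynomial. Draw $j$ with probability $2^{-j}$ and run the estimator of $P_j$. This estimator is proper for $f$ in every dimension. $\square$
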